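# The limit sets of Newton's method with line search for strictly convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton's method with line search can converge to a non-stationary point of a strictly convex function. This paper asks whether the iterates must converge at all, and determines their possible sets of accumulation points up to homeomorphism. Let $f$ be a twice continuously differentiable strictly convex function of $n\ge2$ variables that has a minimizer and whose Hessian is nonsingular at the iterates. With exact or Wolfe line searches, the accumulation points form a continuum that is homeomorphic to a nowhere dense subset of $\mathbb R^{n-1}$. For $n=2$ the iterates therefore converge. Conversely, for each $n$ a single strictly convex $C^\infty$ function is constructed for which every such continuum occurs, up to homeomorphism, for a suitable starting point. The line searches in this example are exact, and the starting point can be chosen so that they also satisfy the Wolfe conditions for any given $c_1<\frac12$.

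**Keywords** Newton's method · Line search · Strict convexity · Accumulation points · Sierpiński carpet

**Mathematics Subject Classification** Primary 90C25; Secondary 49M15, 54F15

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$, $n\ge 2$, be twice continuously differentiable and strictly convex with a minimizer $x^*$. Let Newton's method with an exact or a Wolfe line search be applied to $f$, the Hessian being nonsingular at all iterates. Jarre and Toint [6] discovered that the iterates may then converge to a point other than $x^*$. Their two examples are planar, and both produce convergent sequences. This raises the question whether strict convexity at least guarantees the existence of a limit and, if it does not, what the set of accumulation points can look like.

In this paper the question is answered up to homeomorphism. Call a nonempty compact connected set a continuum. *The possible sets of accumulation points are exactly the nowhere dense continua of $\mathbb R^{n-1}$.* Convergence of the iterates is thus forced in two variables. In three variables, they may accumulate on an arc, a circle, or a Sierpiński carpet. Moreover, one $C^\infty$ function in each dimension produces all of these sets with exact line searches, and only the starting point needs to be changed. For $n=2$ the construction gives false convergence for a $C^\infty$ function whose Hessian is singular at just one point. That one singular point might suffice was suggested, without proof, at the end of [6].

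As in [6], the iterates zigzag along a direction in which $f$ has almost no curvature. Here the amount of curvature crossed in a step depends on the remaining variables. This makes the iterates drift sideways in a direction that can be selected, and a drift over a fixed distance can be made to cost an arbitrarily small decrease of $f$.

## 2 Known results on the accumulation points of Newton's method

We first fix the terminology. A *Newton sequence* is an infinite sequence
$$x^{(k+1)}=x^{(k)}+\alpha_k\Delta x^{(k)},\qquad \Delta x^{(k)}:=-\nabla^2f(x^{(k)})^{-1}\nabla f(x^{(k)}),\qquad \alpha_k>0,$$
for which all the Hessians $\nabla^2 f(x^{(k)})$ are nonsingular. Its *limit set* $\mathcal L$ is the set of its accumulation points. A step is *exact* if $\nabla f(x^{(k+1)})^T\Delta x^{(k)}=0$. For fixed $0<c_1<c_2<1$ the Wolfe conditions read

1. $f(x^{(k+1)})\le f(x^{(k)})+c_1\alpha_k\nabla f(x^{(k)})^T\Delta x^{(k)}$,
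2. $\nabla f(x^{(k+1)})^T\Delta x^{(k)}\ge c_2\nabla f(x^{(k)})^T\Delta x^{(k)}$.

An exact step satisfies the second condition, and also its strong form, for every $c_2$.

If the Hessian is positive definite on the initial sublevel set, the classical theory [11, Chapter 3] gives $\mathcal L=\{x^*\}$. For analytic functions, Absil et al. [1] prove that $\mathcal L$ has at most one point under the Wolfe conditions and an angle condition, which Newton directions may violate near a singular Hessian. Byrd et al. [4] exclude convergence to a non-stationary point at which the Hessian has rank $n-1$ and does not have the gradient in its range. Mascarenhas shows that false convergence does occur [9], and that Newton's method with exact line searches can diverge on functions that are strictly convex along the search lines [8]. These functions are not convex. The strictly convex examples in [6] have a one-point limit set.

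Non-convergence is also known for related methods on convex functions. Bolte and Pauwels [3] give planar examples for the continuous Newton flow and for steepest descent with exact line search. In their Newton example the trajectory approaches a nontrivial set of minimizers, which strict convexity rules out. Liu et al. [7] construct a strongly convex function on which the DFP iterates accumulate on a circle. This cannot happen for Newton's method under strong convexity. In [14], transversal oscillations move a Nesterov trajectory along a segment of minimizers. None of these works treats non-convergent Newton sequences for a strictly convex function.

The construction below takes from [6] the zigzag pattern and the idea of controlling the Newton direction through one tiny second derivative. It also uses three classical tools: the partial Legendre transform, Hadamard's graph transform, and a stagewise choice of rapidly decreasing parameters as in [2]. The last section uses the following result, due to Sierpiński [12] for $d=2$ and to Menger [10] in general (see also [13] and [5, Section 1.11]).

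**(SM)** *For $d\ge2$ there is a compact nowhere dense subset of $[0,1]^d$ that contains a homeomorphic copy of every compact nowhere dense subset of $\mathbb R^d$.*

## 3 A restriction on the limit set

**Theorem 1** *Let $f\in C^2(\mathbb R^n)$, $n\ge2$, be strictly convex with minimizer $x^*$. Consider a Newton sequence in which each step is exact or satisfies the first Wolfe condition. Then $\mathcal L$ is homeomorphic to a nowhere dense continuum in $\mathbb R^{n-1}$. In particular, the sequence converges when $n=2$. If all steps also satisfy the second Wolfe condition, then either $\mathcal L=\{x^*\}$ or $\nabla^2f$ is singular at every point of $\mathcal L$.*

*Proof* The sublevel sets of $f$ are compact, and $f(x^{(k)})$ decreases to some value $\bar f$. Suppose that $x^{(k)}\to x$ and $x^{(k+1)}\to y$ along a subsequence. Then $f(x)=f(y)$. The step rule gives $\nabla f(x)^T(y-x)=0$ or $\nabla f(y)^T(y-x)=0$, so that $x=y$ by strict convexity. Hence $x^{(k+1)}-x^{(k)}\to0$. A bounded sequence with this property has a connected limit set. Thus $\mathcal L$ is a continuum in the level set $\Sigma:=\{x\mid f(x)=\bar f\}$.

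Assume that $\mathcal L$ has more than one point. Then $\nabla f\ne0$ on $\Sigma$. We claim that for each $\bar x\in\mathcal L$ there is a unit vector $d$ with
$$\nabla f(\bar x)^Td=0,\qquad \nabla^2f(\bar x)d=0. \tag{1}$$
Suppose first that there are points $x_i\to\bar x$ whose normalized Newton directions $d_i$ satisfy $\nabla f(x_i)^Td_i\to0$, and let $d$ be an accumulation point of the $d_i$. Then $\nabla f(\bar x)^Td=0$, and $\nabla^2f(\bar x)d$ is a multiple of $\nabla f(\bar x)$. Hence $d^T\nabla^2f(\bar x)d=0$, and (1) follows from positive semidefiniteness.

If there are no such points, then there are $\gamma>0$ and a ball about $\bar x$ in which all normalized Newton directions have slope at most $-2\gamma$. Since the steps tend to zero,
$$f(x^{(k)})-f(x^{(k+1)})\ge\gamma\|x^{(k+1)}-x^{(k)}\|$$
for all large $k$ with $x^{(k)}$ in this ball. Take such a $k$ for which $\|x^{(k)}-\bar x\|+(f(x^{(k)})-\bar f)/\gamma$ is less than the radius. The sequence then stays in the ball and has finite length. This contradicts the assumption on $\mathcal L$ and proves the claim.

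The map $\nu:=\nabla f/\|\nabla f\|$ from $\Sigma$ to the unit sphere $S^{n-1}$ is $C^1$, and it is injective by strict convexity. By (1), its differential is singular on $\mathcal L$. Sard's theorem, which needs only $C^1$ regularity for manifolds of equal dimension, shows that $\nu(\mathcal L)$ is a null set. Stereographic projection from a point outside $\nu(\mathcal L)$ gives the required copy of $\mathcal L$ in $\mathbb R^{n-1}$. For $n=2$ such a set is a single point.

Finally, let $\mathcal L\ne\{x^*\}$, so that $x^*\notin\mathcal L$, and suppose that the Hessian is nonsingular at $\bar x\in\mathcal L$. Let $\Delta\bar x$ be the Newton direction at $\bar x$. Passing to the limit in the second Wolfe condition gives $(1-c_2)\nabla f(\bar x)^T\Delta\bar x\ge0$, which is false. $\square$

## 4 A class of examples

The examples are best described in coordinates in which all but one of the variables are replaced by the corresponding components of the gradient. Write $x=(w,v)\in\mathbb R\times\mathbb R^{n-1}$. For $p\in\mathbb R^{n-1}$ put $r:=\|p\|$ and $\theta:=p/r$. Let $u(w,p)$ be a $C^\infty$ function with $u_{ww}\ge0$ and $\|u_{pp}\|\le\frac12$, where the subscripts $w$ and $p$ denote partial derivatives. Define
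$$f(w,v):=\max_p\left\{p^Tv-\tfrac12\|p\|^2+u(w,p)\right\}. \tag{2}$$
As a maximum of convex functions, $f$ is convex. The maximizer solves $v=p-u_p(w,p)$, and $\Phi(w,p):=(w,\,p-u_p(w,p))$ is a $C^\infty$ diffeomorphism of $\mathbb R^n$. Hence $f$ is $C^\infty$, with
$$\nabla f(\Phi(w,p))=(u_w,\,p),\qquad f(\Phi(w,p))=\tfrac12r^2+u-p^Tu_p. \tag{3}$$
Differentiating the first identity shows that $\nabla^2f(\Phi(w,p))$ is singular precisely when $u_{ww}(w,p)=0$. If $f$ is affine on a segment, then $\nabla f$ is constant there, and so are $p$ and $u_w$. Thus $f$ is strictly convex if $u_{ww}$ does not vanish identically on any *horizontal segment*, that is, on any set $J\times\{p\}$ with $J$ a nontrivial interval.

Put $\sigma:=u_w-p^Tu_{pw}$. Linearizing $(u_w,p)=0$ gives $\Delta p=-p$ and $u_{ww}\Delta w=-\sigma$. When $u_{ww}>0$ and $\sigma\ne0$, the Newton direction is therefore $a^{-1}(1,-y)$, where
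$$a=-u_{ww}/\sigma,\qquad y:=u_{pw}(w,p)+a\,(I-u_{pp}(w,p))\,p.$$
Let $t:=w'-w$. It follows that an exact Newton step leads from $\Phi(w,p)$ to $\Phi(w',p')$ if $u_{ww}(w,p)>0$ and there is a number $a$ with $at>0$ such that
$$p'-u_p(w',p')=p-u_p(w,p)-ty, \tag{4}$$
$$u_w(w',p')=(p')^Ty, \tag{5}$$
$$u_{ww}(w,p)+a\,\sigma(w,p)=0. \tag{6}$$
Its step length is $\alpha=at$.

We call a function *ruled* on an open set if it satisfies $u_{ww}=0$ and $p^Tu_p=u$ there. Locally, such a function is affine in $w$ and homogeneous of degree one in $p$. It satisfies $\sigma=0$ and $u_{pp}p=0$.

We now specify $u$. Distances in the $(w,p)$-space are measured by $\max\{|w-w'|,\|p-p'\|\}$. Let $M:=\mathbb R\times S^{n-2}$ be the cylinder $r=1$. The following assumption is in force until the end of Sect. 5.

**(Z)** *Either $n\ge3$ and $Z\subset[-1,1]\times S^{n-2}$ is a nonempty compact set without horizontal segments, or $n=2$ and $Z=\{(0,1)\}$.*

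**Sites and grids.** For $j\ge0$ let $\delta_j:=10^{-j-2}$. Choose a finite set $V_j\subset M$ of *sites* $s=(w_s,\theta_s)$ whose Hausdorff distance from $Z$ is at most $\delta_j$. We require that all $w_s$ be rational and that distinct points of $\bigcup_jV_j$ differ in both coordinates. For $n\ge3$ this is achieved by small perturbations, and for $n=2$ we take $V_j=Z$.

Choose $\rho_j\in(0,\delta_{j+1}]$ such that the caps $\|\theta-\theta_s\|\le2\rho_j$, $s\in V_j$, are disjoint. Let $\{\zeta_{j,s}\}_{s\in V_j}$ be a smooth partition of unity on $S^{n-2}$ with $\zeta_{j,s}=1$ on the cap of $s$. For a smooth function $\kappa$ on $M$ and $p\ne0$ put
$$(\mathcal I_j\kappa)(w,p):=r\sum_{s\in V_j}\zeta_{j,s}(\theta)\int_{w_s}^w(w-\bar w)\,\kappa(\bar w,\theta)\,d\bar w.$$
This function is homogeneous of degree one in $p$, and its second derivative in $w$ is $r\kappa$.

Let $\eta_0:=\delta_1$. For $j\ge1$ choose $\ell_j\in(0,\eta_{j-1}/2]$ such that $w_s\in\ell_j\mathbb Z$ for all $s\in V_{j-1}\cup V_j$, and put $\eta_j:=\delta_j\ell_j$. Then $2\ell_j\le\eta_{j-1}\le\delta_j$. Let $N_j:=2|V_j|$, and choose $\Lambda_j>0$ with
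$$\exp(-\Lambda_j\delta_j/N_j)\le\rho_j/2. \tag{7}$$
The intervals between consecutive points of $\ell_j\mathbb Z$ are the *cells* of stage $j$. To each grid point $i\ell_j$ we attach

- the *port* $[i\ell_j-3\eta_j,\ i\ell_j+3\eta_j]$,
- the *core* $[i\ell_j-\eta_j,\ i\ell_j+\eta_j]$,
- two *gates* $i\ell_j+2e\eta_j$, with *directions* $e=\pm1$.

**Three terms for each stage.** The first term will produce the drift. Let $\psi_j\ge0$ be smooth and even, with integral one and support in $[-\ell_j/4,\ell_j/4]$. Assign to a cell the vector $\tau:=\theta_s$ if its left endpoint is $w_s$ for some $s\in V_{j-1}\cup V_j$, and $\tau:=0$ otherwise. On a cell with midpoint $c$ let
$$\kappa_j(w,\theta):=\psi_j(w-c)\,\mu(\theta),\qquad \mu(\theta):=\exp(\Lambda_j\tau^T\theta),$$
and set $h_j:=\mathcal I_j\kappa_j$. Note that $\kappa_j$ vanishes on all ports.

The second term will select the Newton direction. Let $\xi_j(w)$ be smooth and $\ell_j$-periodic, equal to zero near the cores, with $\xi_j'=-e$ near each gate of direction $e$. The support of $\xi_j''$ avoids the cores and the gates. Hence there is a smooth periodic function $\tilde\kappa_j(w)\ge|\xi_j''(w)|$ that vanishes on the cores and equals $(w-\gamma)^2$ near each gate $\gamma$. Set $g_j:=\xi_j+\mathcal I_j\tilde\kappa_j$. Both $h_j$ and $g_j$ are convex in $w$ when $r\ge1$, and
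$$h_j=g_j=0\quad\text{if }\ |w-w_s|\le\eta_j,\ \ \|\theta-\theta_s\|\le2\rho_j\ \text{ for some }s\in V_j. \tag{8}$$

The third term will give strict convexity. Let $\phi_j\ge0$ be smooth on $M$ and vanish exactly at the points within distance $20\delta_j$ of $Z$. Let $\lambda_j(r)\ge0$ be smooth, vanish exactly for $|r-1|\le100\delta_j$, and equal one outside $[\frac12,2]$. Let $\chi\ge0$ be smooth, with compact support in $(0,\infty)$, and equal to one on $[\frac12,2]$. Set
$$z_j(w,p):=\chi(r)\,r\int_0^w(w-\bar w)\,\phi_j(\bar w,\theta)\,d\bar w+\lambda_j(r)\,w^2.$$
This function is convex in $w$. It is ruled where $\operatorname{dist}((w,\theta),Z)<20\delta_j$ and $|r-1|<100\delta_j$.

**The function $u$.** Take smooth cutoff functions $\chi_j$ and $\beta$ with values in $[0,1]$ as follows. The function $\chi_j(r)$ is one on $[1+2\delta_j,2]$ and zero outside $(1+\delta_j,3)$. The function $\beta(w)$ is one on $[-3,3]$ and zero outside $(-4,4)$. Let $W(w)$ be smooth and zero on $[-2,2]$, with $W''>0$ for $|w|>2$ and $W''\ge1$ for $|w|\ge3$. Define
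$$u:=W+\sum_{j\ge1}T_j,\qquad T_j:=\beta\left[\chi_j\,(\epsilon_jh_j+\epsilon_j^2g_j)+\epsilon_j^4z_j\right].$$
The numbers $1=\epsilon_0\ge\epsilon_1\ge\epsilon_2\ge\dots>0$ will be chosen one after the other in Sect. 5, always subject to
$$\|T_j\|_{C^{j+2}}\le2^{-j-1}\epsilon_{j-1}^4. \tag{9}$$
Here $\|\cdot\|_{C^k}$ is the supremum over $\mathbb R^n$ of the operator norms of the derivatives of order at most $k$.

By (9), $u$ is $C^\infty$ and $\|u-W\|_{C^2}\le\frac12$. For $|w|\ge3$ this gives $u_{ww}\ge\frac12$. For $|w|\le3$ all terms are convex in $w$. Every point outside $Z$ has $(z_j)_{ww}>0$ for large $j$, whereas all terms are ruled near the points of $Z$. Hence $u_{ww}\ge0$, with equality exactly on $Z$.

Consequently, the function $f$ in (2) is strictly convex, and its Hessian is singular exactly on $\Phi(Z)$. By (3), $f=\frac12$ and $\|\nabla f\|\ge1$ on $\Phi(Z)$. Taking $p=v$ in (2) gives $f\ge\frac12\|v\|^2+W(w)-\frac12$, so $f$ has a minimizer.

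## 5 Steering the iterates

Fix $j\ge1$ and suppose that $\epsilon_1,\dots,\epsilon_{j-1}$ have been chosen. We omit the index $j$ from $\epsilon,\delta,\ell,\eta,\Lambda,N,h,g$. During stage $j$ the iterates will stay in the open set $\Omega$ formed by the *floor*
$$1+2\delta<r<1+10\delta,\qquad \operatorname{dist}((w,\theta),Z)<20\delta,$$
and, for each $s\in V_{j-1}$, the *shaft*
$$1+2\delta<r<1+100\delta,\qquad |w-w_s|<\eta_{j-1},\qquad \|\theta-\theta_s\|<2\rho_{j-1}.$$

The function $\bar u:=W+\sum_{i<j}T_i$ is ruled on $\Omega$. Indeed, $W=0$ and $\beta=1$ there, and $\chi_i=0$ for $i\le j-2$. The terms $\chi_{j-1}h_{j-1}$ and $\chi_{j-1}g_{j-1}$ vanish on the floor because of the cutoff, and on the shafts because of (8). All $z_i$ with $i<j$ are ruled on $\Omega$.

Since $\chi_j=1$ on $\Omega$, it follows from (9) that
$$u=\bar u+\epsilon h+\epsilon^2g+R\ \text{ on }\Omega,\qquad \|R\|_{C^3(\Omega)}=O(\epsilon^4). \tag{10}$$
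All constants in this section, and all thresholds for $\epsilon$, may depend on $j$ and on $\bar u$. They are *uniform over all later choices of $\epsilon_{j+1},\epsilon_{j+2},\dots$ that satisfy* (9), because these choices enter only through $R$.

The landing point of a step is very sensitive to its starting point. We therefore follow whole curves of points. A *curve over* an interval $J$ is a $C^1$ map $P:J\to\mathbb R^{n-1}$ with $\|P'\|\le1$, identified with its graph.

Let $J$ and $J'$ be adjacent ports, and let $H$ be their convex hull. Let $c,\tau,\mu$ belong to the cell between their centers. Let $\gamma$ be the gate of $J$ whose direction $e$ points towards $J'$. For $w\in J$ and $w'\in J'$ define
$$q(w,p,w'):=\mu(\theta)\left(-|w-c|\,\theta+\Lambda\,|w'-c|\,G^{-1}\tau^\perp\right), \tag{11}$$
where $\tau^\perp:=\tau-(\tau^T\theta)\theta$ and $G:=I-\bar u_{pp}(w',p)$. The eigenvalues of the symmetric matrix $G$ lie in $[\frac12,\frac32]$. On $\Omega$ we have $G\theta=\theta$, and hence $G^{-1}\tau^\perp$ is orthogonal to $\theta$.

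**Lemma 1** *Let $Q\subset\Omega$ be compact, and let $\epsilon$ be sufficiently small, depending on $Q$. Let $P$ be a curve over $J$ with $\|P'\|\le L\le1$ and $H\times\{P(\gamma)\}\subset Q$. Then there are a curve $\tilde P$ over $J'$ and a continuous map $\omega:J'\to J$ such that the following holds for each $w'\in J'$, with $w:=\omega(w')$.*

*(a) An exact Newton step leads from $\Phi(w,P(w))$ to $\Phi(w',\tilde P(w'))$. It satisfies the first Wolfe condition with $c_1=\frac12-7\delta$.*

*(b) Uniformly in $P$ and $w'$,*
$$\|\tilde P'(w')\|=O(L\sqrt\epsilon+\epsilon),\qquad \tilde P(w')=P(\gamma)+\epsilon\,q(\gamma,P(\gamma),w')+O(L\sqrt\epsilon+\epsilon^{3/2}).$$

*Proof* We first solve (4) and (5) for $(p',a)$. The parameters are $w\in J$, $w'\in J'$, and those $p$ for which $H\times\{p\}$ lies in a fixed compact neighborhood of $Q$ in $\Omega$.

Near such a segment, $\bar u=A_0(p)+wA_1(p)$ with $p^T\nabla A_1=A_1$ and $\bar u_{pp}p=0$. If $u$ is replaced by $\bar u$, then $(p',a)=(p,0)$ solves (4) and (5) for all values of the parameters. The derivative of these two equations with respect to $(p',a)$ at this solution is
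$$(q,b)\mapsto(Gq+tb\,p,\ -br^2),$$
which has a uniformly bounded inverse. By (10), passing from $\bar u$ to $u$ changes the equations by $O(\epsilon)$ in $C^1$. The implicit function theorem thus gives a solution for which $p'-p$ and $a$, together with their first derivatives with respect to $(w,p,w')$, are $O(\epsilon)$.

Write $p'=p+\epsilon q+O(\epsilon^2)$ and $a=\epsilon b+O(\epsilon^2)$. Since $p^Th_{pw}=h_w$, the terms of order $\epsilon$ in (5) and (4) give
$$br^2=h_w(w',p)-h_w(w,p),$$
$$Gq=\nabla_p\big[h(w',p)-h(w,p)-t\,h_w(w,p)\big]-tb\,p.$$
On $H$ we have $h_{ww}=r\mu\,\psi_j(\cdot-c)$, and the whole support of this bump lies between $w$ and $w'$. Hence $b=e\mu/r$, and the bracket equals $r\mu\,|w'-c|$. Using $\nabla_p(r\mu)=\mu(\theta+\Lambda\tau^\perp)$ and $|t|=|w-c|+|w'-c|$, we find that $q$ is given by (11).

It remains to satisfy (6). For $w$ in a fixed neighborhood of $\gamma$, the terms $\bar u$ and $h$ contribute neither to $u_{ww}$ nor to $\sigma$. Therefore
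$$u_{ww}=\epsilon^2r(w-\gamma)^2+R_{ww},\qquad \sigma=-e\epsilon^2+\sigma_R,\qquad \sigma_R:=R_w-p^TR_{pw}.$$
Equation (6) becomes
$$(w-\gamma)^2=\Xi(w,p,w'):=\frac{ea-\epsilon^{-2}(R_{ww}+a\sigma_R)}{r}.$$
Here $\Xi=\epsilon\mu/r^2+O(\epsilon^2)$ and $\nabla\Xi=O(\epsilon)$. Since $\mu/r^2$ is bounded away from zero, both $\sqrt\Xi$ and its gradient are $O(\sqrt\epsilon)$. The map
$$w\mapsto\gamma+\sqrt{\Xi(w,P(w),w')}$$
is thus a contraction of $[\gamma,\gamma+C\sqrt\epsilon]$ for a suitable constant $C$. Its fixed point $\omega(w')$ is a $C^1$ function of $w'$, with $\omega-\gamma=O(\sqrt\epsilon)$ and $\omega'=O(\sqrt\epsilon)$.

Define $\tilde P(w'):=p'(\omega(w'),P(\omega(w')),w')$. The estimates (b) follow from those for $p'-p$ and $\omega$. In particular, $\|\tilde P'\|\le1$ for small $\epsilon$. Both $a$ and $t$ have the sign $e$, and $\sigma$ has the sign $-e$. Hence $at>0$ and $u_{ww}=-a\sigma>0$, so we have an exact Newton step.

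Let $x$ and $x'$ be its endpoints. By (10), $u-p^Tu_p=O(\epsilon^2)$ on $\Omega$, so (3) gives
$$f(x')-f(x)=\epsilon\,p^Tq+O(\epsilon^2)=-\epsilon r\mu\,|w-c|+O(\epsilon^2).$$
On the other hand,
$$\nabla f(x)^T(x'-x)=t\sigma-at\,p^T(I-u_{pp})p=-\epsilon r\mu\,|t|+O(\epsilon^2).$$
The quotient of these two quantities is $|w-c|/|t|+O(\epsilon)$, and
$$\frac{|w-c|}{|t|}\ge\frac{\ell/2-3\eta}{\ell+6\eta}\ge\frac12-6\delta.$$
This proves (a). $\square$

We now combine many such steps. For $s\in V_j$ let
$$B_j(s):=\{p\mid |r-1-3\delta_j|\le\delta_j/2,\ \|\theta-\theta_s\|\le\rho_j\}.$$
A curve over $[w_s-\eta_j,w_s+\eta_j]$ with values in $B_j(s)$ is called *$j$-parked at $s$*. Its domain contains the port of stage $j+1$ around $w_s$. A *route* of stage $j$ is a list $s_0\in V_{j-1}$, $s_1,\dots,s_N\in V_j$ in which consecutive sites have distance at most $11\delta$. Repetitions are allowed.

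**Lemma 2** *For sufficiently small $\epsilon$ the following holds for every route and every curve that is $(j-1)$-parked at $s_0$. Let $P_0$ be the restriction of this curve to the port around $w_{s_0}$. Then there are curves $P_1,\dots,P_m$, each obtained from its predecessor by Lemma 1, with these properties.*

*(a) The curve $P_m$ lies over the port around $w_{s_N}$, and its restriction to the core is $j$-parked at $s_N$.*

*(b) Each of $P_0,\dots,P_{m-1}$ lies within distance $40\delta$ of some site of the route. For each site of the route, one of these curves lies within distance $40\delta$ of that site.*

*Proof* For $s\in V_{j-1}\cup V_j$, a *double step at $s$* goes from the port around $w_s$ to the next port on the right and back. It uses the gates $\gamma_+:=w_s+2\eta$ and $\gamma_-:=w_s+\ell-2\eta$, and the cell that it crosses has $\tau=\theta_s$. We associate with it the vector field
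$$X_s(p):=q(\gamma_+,p,\gamma_-)+q(\gamma_-,p,\gamma_+)=(\ell-4\eta)\,\mu(\theta)\left(-\theta+\Lambda\bar G\tau^\perp\right).$$
Here $\bar G$ is the mean of the two matrices $G^{-1}$. As long as the points $(\gamma_\pm,p)$ lie in $\Omega$, we have $\bar G\succeq\frac23I$ and $\bar G\theta=\theta$.

Consider the flow $\dot p=X_s(p)$. Along it, $\dot r=-(\ell-4\eta)\mu$ is negative and bounded away from zero. Let $E:=1-\tau^T\theta=\frac12\|\theta-\theta_s\|^2$, so that $\|\tau^\perp\|^2=E(2-E)$. For $E\le1$ and $r\le2$,
$$\dot E=-|\dot r|\,\frac\Lambda r\,(\tau^\perp)^T\bar G\tau^\perp\le-\frac\Lambda3\,|\dot r|\,E.$$
Thus $\|\theta-\theta_s\|$ never increases. By (7), it is reduced to at most $\rho_j/2$ times its value while $r$ decreases by $6\delta/N$.

Define an *ideal path*, starting from a point of $B_{j-1}(s_0)$, by the following legs.

- Leg $0$: follow $X_{s_0}$ until $r=1+9\delta$.
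- Leg $i$, for $1\le i\le N$: keeping $p$ fixed, move through consecutive ports from $w_{s_{i-1}}$ to $w_{s_i}$. Then follow $X_{s_i}$ until $r$ has decreased by $6\delta/N$.

During leg $0$ we have $1+9\delta\le r\le1+35\delta$ and $\|\theta-\theta_{s_0}\|\le\rho_{j-1}\le\delta$. The ports involved lie within $\ell+3\eta<\eta_{j-1}$ of $w_{s_0}$. So this leg takes place in a compact part of a shaft.

By induction, leg $i\ge1$ starts with $\|\theta-\theta_{s_{i-1}}\|\le\delta$. During this leg, $(w,\theta)$ remains within $12\delta$ of $s_i$ for all $w$ in the ports involved and between them. It therefore remains within $13\delta$ of $Z$. Also $1+3\delta\le r\le1+9\delta$. So the leg takes place in a compact part of the floor, and it ends with $\|\theta-\theta_{s_i}\|\le\rho_j/2$.

All ideal paths, with their segments $H\times\{p\}$, thus lie in one compact subset of $\Omega$, and their durations are uniformly bounded. During leg $i$ the point $(w,p)$ is within $36\delta$ of $s_i$. The final value of $p$ lies in the interior of $B_j(s_N)$, with a uniform margin. Let $Q\subset\Omega$ be a compact neighborhood of all these paths and segments.

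Now take the ideal path that starts at the value of $P_0$ at the gate $w_{s_0}+2\eta$, and imitate it by Lemma 1. A move to an adjacent port is one application of the lemma. A piece of flow of duration $D$ is replaced by $\lceil D/\epsilon\rceil$ double steps. We track the value of the current curve at the gate to be used next.

By Lemma 1(b), the Lipschitz constants of the successive curves can be taken to satisfy $L_0=1$ and $L_{k+1}=C(L_k\sqrt\epsilon+\epsilon)$. Hence $L_1=O(\sqrt\epsilon)$, and $L_k=O(\epsilon)$ uniformly for $k\ge2$. Each double step after the first therefore acts on the tracked value as
$$p\mapsto p+\epsilon X_s(p)+O(\epsilon^{3/2}).$$
The first double step, the moves between ports, and the changes of gate at the ends of the legs are bounded in number, independently of $\epsilon$. Each of them changes the tracked value by $O(\sqrt\epsilon)$.

The discrete Gronwall inequality, applied as for Euler's method, shows that the tracked values stay within $O(\sqrt\epsilon)$ of the ideal path for as long as Lemma 1 applies. For small $\epsilon$, this bound in turn keeps all segments in $Q$, so that the lemma applies throughout. The curves after $P_0$ vary by only $O(\sqrt\epsilon)$, while $P_0$ takes its values in $B_{j-1}(s_0)$. Every leg contains at least one double step. Assertions (a) and (b) follow. The estimates are uniform because there are only finitely many routes. $\square$

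We choose $\epsilon_j\le\epsilon_{j-1}$ so small that (9) and Lemma 2 hold. By induction on $j$, this completes the definition of $f$. Since the thresholds are uniform in the later parameters, Lemma 2 holds for the resulting function at every stage.

**Theorem 2** *Assume (Z). Then there are a strictly convex function $f\in C^\infty(\mathbb R^n)$ with a minimizer $x^*$ and a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb R^n$ with the following properties.*

*(a) The Hessian of $f$ is singular exactly on $\Phi(Z)$, and $\|\nabla f\|\ge1$ there.*

*(b) Every Newton sequence with exact or Wolfe line search either converges to $x^*$ or has as its limit set a continuum in $\Phi(Z)$.*

*(c) Let $K\subset Z$ be any continuum and let $0<c_1<\frac12$. Then there is a Newton sequence with limit set $\Phi(K)$ whose steps are all exact and satisfy the Wolfe conditions for $c_1$ and every $c_2$. The starting points of such sequences form a set of positive $(n-1)$-dimensional Hausdorff measure.*

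*Proof* Part (a) was shown in Sect. 4, and (b) follows from (a) and Theorem 1.

For (c), let $V_j(K)$ be the set of sites in $V_j$ within distance $\delta_j$ of $K$. The closed $\delta_j$-balls about these sites cover $K$, and each of them meets $K$. Since $K$ is connected, joining sites at distance at most $2\delta_j$ makes $V_j(K)$ a connected graph. Every $s_0\in V_{j-1}(K)$ is within $11\delta_j$ of some $s_1\in V_j(K)$. Traversing a spanning tree from $s_1$, and repeating the last site if necessary, gives a route that starts at $s_0$, stays in $V_j(K)$ afterwards, and visits all of $V_j(K)$. The set of its sites has Hausdorff distance at most $10\delta_j$ from $K$.

Choose $j_0\ge1$ with $\frac12-7\delta_{j_0}\ge c_1$, a site $s_0\in V_{j_0-1}(K)$, and any $p^0\in B_{j_0-1}(s_0)$. Start from the constant curve with value $p^0$. Apply Lemma 2 to routes of the above kind for $j=j_0,j_0+1,\dots$, each route beginning where the previous one ends. At each change of stage, restrict the last curve to the new, smaller port.

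This produces compact intervals $J_k$, curves $P_k$ over $J_k$, and continuous maps $\omega_k:J_{k+1}\to J_k$ for all $k\ge0$. By compactness there is a sequence $w_k\in J_k$ with $w_k=\omega_k(w_{k+1})$ for all $k$. By Lemma 1(a), the points
$$x^{(k)}:=\Phi(w_k,P_k(w_k))$$
form a Newton sequence with exact steps that satisfy the Wolfe conditions.

By Lemma 2(b), the finitely many points $(w_k,P_k(w_k))$ of stage $j$ form a set at Hausdorff distance at most $50\delta_j$ from $K$. Hence the limit set is exactly $\Phi(K)$.

Finally, by (3), the last $n-1$ components of $\nabla f(x^{(0)})$ are equal to $p^0$, which was arbitrary in a set with nonempty interior. Since $\nabla f$ is locally Lipschitz, the set of starting points cannot have $(n-1)$-dimensional measure zero. $\square$

For $n=2$, Theorem 2 gives a $C^\infty$ function with false convergence that is locally strongly convex everywhere except at the false limit. For $n=3$ and $K=Z=\{0\}\times S^1$, the iterates accumulate at every point of a smooth closed curve. In all cases the Hessian has rank $n-1$ on $\Phi(Z)$. Since $\sigma=0$ on $Z$, the gradient lies in the range of the Hessian there, which is the case not covered by [4].

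## 6 A universal example

To complete the characterization, we show that the ban on horizontal segments in (Z) is no topological restriction.

**Lemma 3** *For $n\ge3$, every nonempty compact nowhere dense set $C\subset\mathbb R^{n-1}$ is homeomorphic to a set $Z$ satisfying (Z).*

*Proof* We may assume that $C\subset[0,1]\times\mathbb R^{n-2}$. For a nontrivial closed interval $J\subset[0,1]$ with rational endpoints, let $F_J$ be the set of continuous maps $\varphi:[0,1]\to\mathbb R^{n-2}$ for which some $y\in\mathbb R^{n-2}$ satisfies
$$(w,\,y+\varphi(w))\in C\quad\text{for all }w\in J.$$
Since $C$ is compact, $F_J$ is closed in the supremum norm.

We show that $F_J$ has empty interior. Fix $\varphi$ and $0<\varepsilon<1$. For maps within distance one of $\varphi$, only vectors $y$ in some compact ball $Y$ can occur. As $C$ is nowhere dense, for every $y\in Y$ there are $w$ in the interior of $J$ and $z$ with $\|z\|<\varepsilon$ such that $(w,y+\varphi(w)+z)\notin C$. This remains true under small changes of $y$ and $w$. Hence finitely many pairs $(w_i,z_i)$, with distinct $w_i$, serve for all $y\in Y$. Add to $\varphi$ a piecewise linear map of norm less than $\varepsilon$ that takes the value $z_i$ at $w_i$. The resulting map lies outside $F_J$.

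By Baire's theorem, some $\varphi$ belongs to no $F_J$. Let $\pi:\mathbb R^{n-2}\to S^{n-2}$ be an inverse stereographic projection. The image of $C$ under the embedding $(w,y)\mapsto(w,\pi(y-\varphi(w)))$ satisfies (Z). $\square$

For $n\ge3$, apply Lemma 3 to the set in (SM) with $d=n-1$. The resulting set $Z$ contains a copy of every nowhere dense continuum of $\mathbb R^{n-1}$. For $n=2$ such continua are points. Theorem 2 therefore gives the converse of Theorem 1.

**Theorem 3** *For each $n\ge2$ there is a strictly convex function $f\in C^\infty(\mathbb R^n)$ with a minimizer and with the following property. For every nowhere dense continuum $C\subset\mathbb R^{n-1}$ and every $c_1\in(0,\frac12)$, there is a starting point from which Newton's method with exact line search is well defined, satisfies the Wolfe conditions at every step, and has a limit set homeomorphic to $C$ that contains no stationary point.*

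The result (SM) is needed only to obtain one function for all continua at once. If $f$ may depend on $C$, then Lemma 3 can be applied to $C$ itself.

The starting points above are obtained by a nested construction, and we do not claim that they fill an open set. The examples also use exact steps, so they do not decide which limit sets occur for a prescribed backtracking rule, although the restriction of Theorem 1 applies to such rules as well. Finally, the construction relies on cutoff functions. Whether a strictly convex real analytic function with a minimizer admits a non-convergent Newton sequence with exact or Wolfe line search is not settled here.
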